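\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Global Stabilization up to the Uniqueness Threshold by Payoff-Filtered Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payoff-based higher-order replicator dynamics (RD) pass payoffs through a linear time-invariant filter and then through the softmax mapping. Abdelraouf, Gupta, and Shamma showed that if linearized RD has a positive real eigenvalue at an interior Nash equilibrium, then no stable, strictly proper auxiliary filter stabilizes it. This paper proves global converses for continuously differentiable population games, without assuming contractivity. First, we determine the exact range of logit parameters at which some filter locally stabilizes all logit equilibria, uniformly over priors. Throughout that range, a strictly passive filter stabilizes them globally. Second, if no population state has a positive real eigenvalue, then an infinite-order filter started at rest drives the Nash gap to zero from every interior strategy, and finite-order higher-order RD reaches a regular Nash equilibrium semiglobally. Finally, a matrix game meets this condition exactly when its Nash equilibrium is unique under almost every constant payoff shift. One explicit infinite-order filter, depending only on the number of strategies, converges to a Nash equilibrium in all such games with entries in $[-1,1]$. These include Jordan's three-player game, the hypercycle, and an open set of general-sum bimatrix games.
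\end{abstract}

\section{Introduction}

Learning in a population game \cite{sandholm} is a feedback loop in which the game assigns payoffs to strategies and a learning rule revises strategies in response. Passivity methods exploit this structure to prove convergence in contractive games \cite{fox,gao}. We consider rules that form a score by applying a linear time-invariant (LTI) filter $G(s)$ to the payoffs and then play its softmax. Replicator dynamics (RD) has $G(s)=1/s$, exponential RD (Ex-RD) has $G(s)=k/(s+a)$, and payoff-based higher-order RD has $G(s)=1/s+g(s)$.

Abdelraouf, Gupta, and Shamma proved global convergence of passive higher-order RD in symmetric strictly contractive matrix games \cite{ags1}. In \cite{ags2} they identified two limits outside the contractive class. A positive real eigenvalue of linearized RD defeats every stable, strictly proper $g$. Ex-RD locally stabilizes a logit equilibrium of every smooth game, but this guarantee needs a small logit parameter, for which the Nash approximation is poor. Two questions follow. How accurate an equilibrium can a linear filter stabilize? If the eigenvalue obstruction is absent everywhere, do cycles or other nonlinear effects still prevent global convergence?

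We answer these questions in three steps. First, local stabilizability, uniformly over priors, is equivalent to global stabilizability. For scalar filters, both hold exactly when the logit parameter is below a threshold $\eta^*$, the first parameter at which the logit equilibrium fails to be a single-valued Lipschitz function of the prior (Section~\ref{sec:global}). Second, if $\eta^*=\infty$, then exact Nash equilibria can be approached globally by an infinite-order filter started at rest. A regular equilibrium can also be reached semiglobally within the finite-order class of \cite{ags2} (Section~\ref{sec:nash}). Third, a matrix game has $\eta^*=\infty$ exactly when its equilibrium is unique under almost every constant payoff shift. A single infinite-order filter serves all such games of a given size and payoff bound (Section~\ref{sec:matrix}).

Earlier stabilization results for higher-order learning in general games are local \cite{arslan,toonsi}. To our knowledge, global guarantees for a common LTI filter have required contractivity, a small logit parameter, or special structure such as a potential. Leslie and Collins \cite{leslie} obtain convergence in certain cyclic games by giving the players different time scales. Here all players use the same filter, which contains the time scales. Randomized search \cite{foster} and nonlinear dynamics computed from the game \cite{wang} reach equilibria in other broad classes, but are not of the form studied here.

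Several ingredients are classical. The link between principal minors and uniqueness comes from complementarity theory \cite{stw,fp}, and the logit path from \cite{mp}. Extending a resolvent in small steps is standard for accretive operators \cite{kato}. Our necessity arguments follow the real-axis reasoning of \cite{youla,ags2}. The new step is Lemma~\ref{lem:ladder}, which shows that one LTI filter performs all of these extensions simultaneously, with a global error bound and without monotonicity.

\noindent\textbf{Notation:}
The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced norm. There are $q$ populations, with state $x=(x^1,\dots,x^q)$ in the product of simplices $X=\Delta_{n_1}\times\dots\times\Delta_{n_q}\subset\R^n$, and $d=n-q\ge1$. The softmax $\sigma$ acts on each block, and its Jacobian is
\[
Q(x)=\operatorname{blkdiag}\big(\operatorname{diag}(x^k)-x^k(x^k)^\top\big),\qquad \|Q(x)\|\le1 .
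\]
A \emph{support} $S$ consists of a nonempty set $S_k$ of strategies for each population. The columns of the block-diagonal matrix $N_S$ form an orthonormal basis for the tangent space of the corresponding face, whose dimension is $d_S=|S|-q$. For the full support we write $N$. Vector inequalities and exponentials are componentwise.

\section{Preliminaries}

\paragraph{Population games}
A game is a map $\cG:X\to\R^n$ that is continuously differentiable on a neighborhood of $X$. Finite games in mixed strategies are included. The Nash gap is $\operatorname{Gap}(x)=\max_{y\in X}(y-x)^\top\cG(x)$, and its zeros are the Nash equilibria (NE). An NE $x^*$ with support $S$ is \emph{regular} if no strategy outside $S$ is a best response and $N_S^\top\nabla\cG(x^*)N_S$ is nonsingular.

Softmax ignores constants added within a population, so we use reduced scores $z\in\R^d$, with $x=\sigma(Nz)$. The reduced payoff and its Jacobian are
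\[
\Psi(z)=N^\top\cG(\sigma(Nz)),\qquad
\nabla\Psi(z)=J(x):=N^\top\nabla\cG(x)Q(x)N .
\]
The map $\Psi$ is bounded and globally Lipschitz. The matrix $J(x)$ is continuous on all of $X$ and vanishes at the vertices. It is unchanged by a \emph{payoff shift} $\cG\mapsto\cG+b$, $b\in\R^n$. In the notation of \cite{ags2}, $J=\widetilde F\widetilde Q$.

\paragraph{Replicator dynamics with a payoff filter}
We study the closed loop
\begin{equation}\label{eq:loop}
\dot\xi=A\xi+Bp,\qquad z=w+C\xi,\qquad p=\Psi(z),
\end{equation}
with filter $G(s)=C(sI-A)^{-1}B$. The \emph{prior} $w\in\R^d$ determines the strategy $\sigma(Nw)$ played when the filter is at rest. The filter is \emph{scalar} if $G(s)$ is a multiple of $I_d$, and we then identify it with that multiple. In this case every strategy's score is obtained by filtering its own payoff, so the rule is uncoupled. The linearization at a rest point with strategy $x$ has characteristic polynomial
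\begin{equation}\label{eq:char}
\det(sI-A-BJ(x)C)=\det(sI-A)\det(I-G(s)J(x)).
\end{equation}
Payoff-based higher-order RD is the following case. Its prior is absorbed into the integrator state $r$.

\begin{assumption}[\cite{ags2}]\label{ass:g}
The filter is scalar and $G(s)=1/s+g(s)$, where $g$ is real-rational and strictly proper, with a minimal Hurwitz realization.
\end{assumption}

As in \cite{ags1}, a stable scalar filter is \emph{strictly passive} if its real part is positive on the imaginary axis.

\paragraph{Logit equilibria and the uniqueness threshold}
If $A$ is invertible and $K=G(0)$, the rest points of \eqref{eq:loop} correspond to the solutions of
\begin{equation}\label{eq:rest}
z=w+K\Psi(z).
\end{equation}
For $K=\eta I$, these are the logit equilibria $x=\sigma(Nw+\eta\cG(x))$. Changing the prior is therefore equivalent to shifting the payoffs. Such an $x$ maximizes $y^\top\cG(x)-\eta^{-1}\sum_i y_i\log(y_i/\sigma(Nw)_i)$ over $y\in X$, and hence
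\begin{equation}\label{eq:gap}
\operatorname{Gap}(x)\le\frac q\eta\,\max_i\log\frac1{\sigma(Nw)_i}.
\end{equation}

\begin{definition}
Let $\Omega$ be the set of $K\in\R^{d\times d}$ such that $I-KJ(x)$ is nonsingular for every $x\in X$. Define
\[
\ell(K)=\max_{x\in X}\|J(x)(I-KJ(x))^{-1}\|\quad(K\in\Omega),\qquad
\eta^*=\inf\{\eta>0:\eta I\notin\Omega\}.
\]
\end{definition}

By compactness, $\Omega$ is open and $\ell$ is continuous. The number $1/\eta^*$ is the largest positive real eigenvalue of any $J(x)$, and $\eta^*=\infty$ if there is none. On a face, $J(x)$ has the same nonzero eigenvalues as $N_S^\top\nabla\cG(x)Q(x)N_S$. Restricting a game to a support therefore cannot decrease $\eta^*$.

\begin{lemma}\label{lem:res}
Let $K\in\Omega$. Then \eqref{eq:rest} has a unique solution $Z_K(w)$ for each $w$. The map $P_K=\Psi\circ Z_K$ is continuously differentiable with $\|\nabla P_K\|\le\ell(K)$, and $P_K(w)$ is the unique solution of $p=\Psi(w+Kp)$. Moreover, if $\|C\|\ell(K)\le1/8$, then $K+C\in\Omega$ and $\ell(K)\le\frac98\ell(K+C)$.
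\end{lemma}

\begin{proof}
The map $z\mapsto z-K\Psi(z)$ has a nonsingular Jacobian, and it is proper because $\Psi$ is bounded. By Hadamard's theorem \cite{gordon}, it is a diffeomorphism of $\R^d$. Differentiation gives $\nabla P_K=R$, where $R=J(I-KJ)^{-1}$. For the last claim, $I-(K+C)J=(I-CR)(I-KJ)$ and $\|CR\|\le1/8$. This matrix is thus nonsingular, and $R=J(I-(K+C)J)^{-1}(I-CR)$.
\end{proof}

In particular, $Z_K(w)=w+KP_K(w)$ is Lipschitz. Conversely, if \eqref{eq:rest} defines a single-valued Lipschitz function of $w$, then $(I-KJ(x))^{-1}$ is bounded on the interior of $X$, so $K\in\Omega$. We therefore call $\eta^*$ the \emph{uniqueness threshold}. For $K=\eta I$ we write $Z_\eta$, $P_\eta$, and $\ell(\eta)$.

\section{Equivalence of Local and Global Stabilizability}\label{sec:global}

Our filters are weighted sums of exponential payoff averages. Put $a_j=4^{-j}$. A \emph{ladder} with weights $C_1,\dots,C_m\in\R^{d\times d}$ is the system
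\begin{equation}\label{eq:ladder}
\dot\xi_j=a_j(p-\xi_j),\qquad z=w+\sum_{j=1}^mC_j\xi_j,\qquad p=\Psi(z).
\end{equation}
Its filter is $G(s)=\sum_jC_j/(1+4^js)$. Let $K_0=0$, $K_j=C_1+\dots+C_j$, and $\ell_j=\ell(K_j)$. The ladder is \emph{admissible} if
\begin{equation}\label{eq:adm}
\|C_j\|\,\ell_{j-1}\le\tfrac18,\qquad j=1,\dots,m.
\end{equation}
By Lemma~\ref{lem:res} and induction, every $K_j$ then belongs to $\Omega$.

The design rests on the following idea. Once stages $1,\dots,j-1$ have settled, stage $j$ faces the map $P_{K_{j-1}}$ in place of $\Psi$, and \eqref{eq:adm} makes its own loop a contraction. The next lemma shows that the fixed ratio $4$ between time scales suffices for every game and every $m$.

\begin{lemma}\label{lem:ladder}
Let \eqref{eq:ladder} be admissible, and let the prior $w(t)$ be continuously differentiable with $\|\dot w\|\le\nu$. Define
\[
\bar p=P_{K_m}(w),\qquad
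E=\max\Big\{\|p-\bar p\|,\ \max_j\|\xi_j-\bar p\|\Big\},\qquad
E_0=\max_j\|\xi_j(0)-\bar p(0)\|.
\]
Then every solution satisfies
\begin{equation}\label{eq:iss}
E(t)\le3^me^{-a_mt/2}E_0+\frac{2\ell_m\nu}{a_m},\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:res} gives $\ell_{j-1}\le\frac98\ell_j$, and therefore
\begin{equation}\label{eq:growth}
\ell_j\|C_i\|\le\tfrac18\big(\tfrac98\big)^{i-j-1},\qquad i>j .
\end{equation}
For $0\le j\le m$, define
\[
w_j=w+\sum_{i>j}C_i\xi_i,\qquad p_j=P_{K_j}(w_j).
\]
Thus $p_0=p$ and $p_m=\bar p$. For $j<k$, we have
\[
p_k=\Psi\Big(w_k+\sum_{j<i\le k}C_ip_k+K_jp_k\Big).
\]
By uniqueness in Lemma~\ref{lem:res}, $p_k=P_{K_j}(w_k+\sum_{j<i\le k}C_ip_k)$. Comparing with the definition of $p_j$ gives
\begin{equation}\label{eq:compare}
\|p_j-p_k\|\le\ell_j\sum_{j<i\le k}\|C_i\|\,\|\xi_i-p_k\| .
\end{equation}

Let $u_j=\xi_j-p_j$ for $j\ge1$, and consider
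\[
V=\max_{1\le j\le m}2^{-j}\|u_j\| .
\]
For consecutive indices, \eqref{eq:compare} yields $\|p_{j-1}-p_j\|\le\|u_j\|/8$. Summing, we obtain
\begin{equation}\label{eq:tele}
\|p_j-p_k\|\le\tfrac14\,2^kV,\qquad 0\le j\le k\le m .
\end{equation}
Consequently, $\|\dot\xi_i\|\le a_i(\|p-p_i\|+\|u_i\|)\le\frac54\,2^{-i}V$. By \eqref{eq:growth},
\[
\|\dot p_j\|\le\ell_j\|\dot w_j\|
\le\ell_j\nu+\tfrac5{32}V\sum_{i>j}\big(\tfrac98\big)^{i-j-1}2^{-i}
\le\ell_j\nu+\tfrac5{28}\,2^{-j}V .
\]
Now $\dot u_j=-a_ju_j+a_j(p-p_j)-\dot p_j$. Since $\frac14+\frac5{28}<\frac12$, the upper Dini derivative satisfies
\[
D^+\big(2^{-j}\|u_j\|\big)\le-a_j\big(2^{-j}\|u_j\|-\tfrac12V-2^j\ell_j\nu\big).
\]
Put $V_\infty=2^{m+1}\ell_m\nu$ and note that $2^j\ell_j\le2^m\ell_m$. Evaluating at the indices that attain the maximum shows that $D^+V\le-\frac{a_m}2(V-V_\infty)$ whenever $V>V_\infty$. Hence
\[
V(t)\le e^{-a_mt/2}V(0)+V_\infty .
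\]

It remains to compare $V$ with $E$. By \eqref{eq:tele}, $E\le2^mV$. By \eqref{eq:growth} and \eqref{eq:compare} with $k=m$, $\|u_j(0)\|\le(9/8)^{m-j}E_0$. Thus $2^mV(0)\le(9/4)^mE_0$, and \eqref{eq:iss} follows.
\end{proof}

Let $\mathcal K$ be a linear subspace of $\R^{d\times d}$. A filter has \emph{structure} $\mathcal K$ if $G(s)\in\mathcal K$ at every real $s$ that is not a pole. Multiples of the identity give scalar filters. Block-diagonal matrices give all uncoupled filters, which may differ between populations.

\begin{theorem}\label{thm:equiv}
For any continuously differentiable game and any $K\in\mathcal K$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $\gamma>0$ and a system \eqref{eq:loop} with structure $\mathcal K$, $A$ invertible, and $G(0)=K$, such that, for every prior, the linearization at every rest point has its spectrum in $\{\operatorname{Re}s\le-\gamma\}$.
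\item[(ii)] A continuous path in $\Omega\cap\mathcal K$ joins $0$ to $K$.
\item[(iii)] There is a ladder with structure $\mathcal K$ and $G(0)=K$ that has, for every prior, a globally exponentially stable rest point, with constants independent of the prior.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Every interior state $x=\sigma(Nz)$ occurs at a rest point, for the prior $w=z-K\Psi(z)$. By continuity, $A+BJ(x)C$ is Hurwitz for every $x\in X$. Taking a vertex shows that $A$ is Hurwitz. By \eqref{eq:char}, $G(s)\in\Omega$ for every real $s\ge0$. Since $G(0)=K$ and $G(\infty)=0$, this is a path as in (ii).

Assume (ii). The function $\ell$ is bounded on the path. A sufficiently fine subdivision $0=K_0,K_1,\dots,K_m=K$ therefore gives admissible weights $C_j=K_j-K_{j-1}\in\mathcal K$. Lemma~\ref{lem:ladder} with $\nu=0$ proves (iii).

Finally, the exponential bound in (iii) passes to the linearization, which proves (i).
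\end{proof}

\begin{corollary}\label{cor:scalar}
For scalar filters with $G(0)=\eta>0$, conditions (i)--(iii) hold if and only if $\eta<\eta^*$. In that case, the ladder can be chosen strictly passive, with decay rate at least $4^{-m}/2$ and order
\[
m\le1+9\int_0^\eta\ell(\lambda)\,d\lambda .
\]
\end{corollary}

\begin{proof}
Any real path from $0$ to $\eta$ covers $[0,\eta]$, which gives the first claim. For the second, let $\eta_0=0$ and
\[
c_j=\min\{\eta-\eta_{j-1},\,1/(8\ell(\eta_{j-1}))\},\qquad\eta_j=\eta_{j-1}+c_j,
\]
stopping at $\eta$. By Lemma~\ref{lem:res}, $\ell\ge\frac89\ell(\eta_{j-1})$ on $[\eta_{j-1},\eta_j]$. Each step except the last therefore contributes at least $1/9$ to the integral. The weights $c_j$ are positive, so the filter is strictly passive.
\end{proof}

\begin{remark}
The guarantee of \cite[Theorem~3]{ags2} is local and holds for $\eta<1/\ell(0)$. Corollary~\ref{cor:scalar} is global and holds up to $\eta^*\ge1/\ell(0)$, which may be infinite. Note that Theorem~\ref{thm:equiv} replaces the filter in (i) by a new one. For a fixed vector field, Hurwitz Jacobians at every point need not imply global stability \cite{cima}.
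\end{remark}

\section{Convergence to Exact Nash Equilibria}\label{sec:nash}

A finite value of $G(0)$ gives only the approximation \eqref{eq:gap}. When $\eta^*=\infty$, we can remove the error by continuing the ladder indefinitely or by adding an integrator.

Let $L:[0,\infty)\to[1,\infty)$ be nondecreasing. Put $\eta_0=0$ and define
\begin{equation}\label{eq:weights}
c_j=\frac1{8\sqrt j\,(2+\eta_{j-1})\,L(1+\eta_{j-1})},\qquad
\eta_j=\eta_{j-1}+c_j,\qquad
G(s)=\sum_{j=1}^\infty\frac{c_j}{1+4^js}.
\end{equation}
When this filter starts at rest, the closed loop is
\begin{equation}\label{eq:volterra}
z(t)=w+\int_0^th(t-\tau)\Psi(z(\tau))\,d\tau,\qquad h(t)=\sum_{j\ge1}c_ja_je^{-a_jt}.
\end{equation}
The kernel is bounded and continuous, so there is a unique global solution. The initial strategy $\sigma(Nw)$ is an arbitrary interior state. The solution is constant exactly when that state is an NE, so the rule is Nash stationary on the interior. Ordinary RD is \eqref{eq:volterra} with $h\equiv1$.

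\begin{theorem}\label{thm:infinite}
Suppose that $\eta^*=\infty$, and choose $L$ with $L(\lambda)\ge\ell(\lambda)$ for all $\lambda\ge0$. For every payoff shift and every prior, the solution of \eqref{eq:volterra} satisfies $\operatorname{Gap}(x(t))\to0$. If $\cG$ is polynomial, as in every finite game, then $x(t)$ converges to the Nash equilibrium
\[
\lim_{\eta\to\infty}\sigma(NZ_\eta(w)).
\]
\end{theorem}

\begin{proof}
A shift does not change $\ell$, so we absorb it into $\cG$. The weights are nonincreasing, are at most $1$, and satisfy \eqref{eq:adm}. Since $\eta_m\le1+\eta_{m-1}$,
\begin{equation}\label{eq:small}
c_m(1+\eta_m)L(\eta_m)\le\frac1{8\sqrt m}.
\end{equation}
Also $\eta_m\to\infty$, since otherwise $c_j$ would be bounded below by a positive multiple of $j^{-1/2}$.

Let $M=\sup\|\Psi\|$. The filter states satisfy $\|\xi_j(t)\|\le M\min\{1,a_jt\}$. For each $m$, the first $m$ states form an admissible ladder with the moving prior $w_m=w+\sum_{j>m}c_j\xi_j$, and
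\[
\|\dot w_m\|\le2Mc_m\sum_{j>m}a_j\le Mc_ma_m .
\]
Set $t_m=4m\,4^m$ and take $t\in[t_m,t_{m+1}]$. Lemma~\ref{lem:ladder} and $3e^{-2}<1/2$ give
\[
E(t)\le2M(2^{-m}+\ell_mc_m).
\]
On the same interval, the remaining states have moved the prior by at most
\[
\|w_m(t)-w\|\le Mc_m\sum_{i\ge1}\min\{1,16(m+1)4^{-i}\}=O\big(c_m\log(m+1)\big).
\]
We have $z-Z_{\eta_m}(w_m)=\sum_{j\le m}c_j(\xi_j-P_{\eta_m}(w_m))$, and $Z_{\eta_m}$ has Lipschitz constant $1+\eta_m\ell_m$. Using \eqref{eq:small} and $\eta_m\le m$, we conclude that
\begin{equation}\label{eq:track}
\|z(t)-Z_{\eta_m}(w)\|\le\eta_mE(t)+(1+\eta_m\ell_m)\|w_m(t)-w\|
=O\Big(\frac{\log(m+1)}{\sqrt m}\Big).
\end{equation}
Both $\sigma$ and $\operatorname{Gap}$ are Lipschitz, so \eqref{eq:gap} implies $\operatorname{Gap}(x(t))\to0$.

If $\cG$ is polynomial, the curve $\eta\mapsto\sigma(NZ_\eta(w))$ is definable in the real exponential field. That structure is o-minimal \cite{wilkie}, and a real function of one variable definable in an o-minimal structure is eventually monotone \cite[Ch.~3]{vdd}. Each coordinate of the bounded curve therefore converges. By \eqref{eq:track}, $x(t)$ has the same limit.
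\end{proof}

We next return to Assumption~\ref{ass:g}. Let $x^*$ be a regular NE with support $S$. In each population, measure scores and payoffs relative to one reference strategy in $S$. This linear change of coordinates commutes with scalar filters and affects \eqref{eq:iss} only by constant factors. Write $z=(z_S,z_O)$, where $z_S$ lists the nonreference strategies in $S$ and $z_O$ lists the strategies outside $S$. Then
\[
\Psi(z)=\Phi(z_S,y),\qquad y=e^{z_O},
\]
where $\Phi$ is continuously differentiable near $\{y\ge0\}$. The equilibrium corresponds to a point $(z^*,0)$. Regularity means that, at this point, $\Phi_S=0$, $\Phi_O<0$, and $\partial\Phi_S/\partial z_S$ is nonsingular. Fix $\beta>0$ with $\Phi_O(z^*,0)\le-3\beta\mathbf1$, and let
\[
W_R=\{w:\|w_S-z^*\|\le R,\ w_O\le R\mathbf1\}.
\]

\begin{lemma}\label{lem:regular}
Let $R,\rho>0$. For all sufficiently large $\eta$ and every $w\in W_R$, the equation $z=w+\eta\Psi(z)$ has a solution with
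\[
\|z_S-z^*\|\le\rho,\qquad\|e^{z_O}\|\le\rho,\qquad\Psi_O(z)\le-2\beta\mathbf1 .
\]
If $x^*$ is interior, this solution also satisfies $\|z-z^*\|\le\frac12\|w-z^*\|$.
\end{lemma}

\begin{proof}
The implicit function theorem gives a continuous map $\zeta$ near $(0,0)$ and a constant $\Lambda$ with
\[
\Phi_S(\zeta(v,y),y)=v,\qquad\|\zeta(v,y)-z^*\|\le\Lambda(\|v\|+\|y\|).
\]
Choose $0<\varepsilon\le\rho$ so that $\|\zeta-z^*\|\le\rho$ and $\Phi_O(\zeta,y)\le-2\beta\mathbf1$ on the convex set $\{\|v\|\le\varepsilon,\ \|y\|\le\varepsilon,\ y\ge0\}$. For large $\eta$, uniformly in $w\in W_R$, the map
\[
(v,y)\mapsto\Big(\frac{\zeta(v,y)-w_S}\eta,\ \exp\big(w_O+\eta\Phi_O(\zeta(v,y),y)\big)\Big)
\]
sends this set into itself. A Brouwer fixed point gives the solution $z=(\zeta(v,y),\log y)$. In the interior case, $\|z-z^*\|\le\Lambda\|z-w\|/\eta$, which proves the last claim for $\eta\ge3\Lambda$.
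\end{proof}

If $\eta^*=\infty$, this solution must be $Z_\eta(w)$, so $\sigma(NZ_\eta(w))\to x^*$ for every $w$. Hence such a game has at most one regular NE. If it has one, \eqref{eq:track} shows that the trajectories in Theorem~\ref{thm:infinite} converge to it.

\begin{theorem}\label{thm:finite}
Suppose that $\eta^*=\infty$ and that $x^*$ is a regular NE. For every $R>0$, there is a strictly passive filter
\[
g(s)=\sum_{j=1}^m\frac{c_j}{1+\delta4^js},\qquad c_j>0,\quad\delta>0,
\]
satisfying Assumption~\ref{ass:g}, with the following property. In the higher-order RD
\[
\dot r=p,\qquad\delta\dot\xi_j=a_j(p-\xi_j),\qquad z=r+\sum_jc_j\xi_j,\qquad p=\Psi(z),
\]
the strategy $x(t)$ converges exponentially to $x^*$ whenever $\|r(0)\|\le R$ and $\max_j\|\xi_j(0)\|\le R$. If $x^*$ is interior, its rest point is also locally exponentially stable.
\end{theorem}

\begin{proof}
After rescaling time, the system is a ladder whose prior $r$ obeys $\dot r=\delta p$. Use the coordinates above, and choose $R_1$ so that all permitted $r(0)$ lie in $W_{R_1}$. Apply Lemma~\ref{lem:regular}, with radius $R_1+2$ and $\rho=1/2$, to the game and to its restriction to $S$. Fix an $\eta$ that works for both. Both games have infinite threshold, so the weights $c_j=\eta/m$ are admissible for both when $m$ is large. Fix such an $m$. The constants $\Gamma,\Gamma',\gamma$ below do not depend on $\delta$ or on the permitted initial condition.

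We first confine $r$. Let $\epsilon=p-P_\eta(r)$. Since $\Psi$ is bounded, Lemma~\ref{lem:ladder} gives $\|\epsilon(t)\|\le\Gamma(e^{-\gamma t}+\delta)$. While $r\in W_{R_1+2}$,
\begin{equation}\label{eq:slow}
\dot r_S=\frac\delta\eta\big(Z_\eta(r)_S-r_S\big)+\delta\epsilon_S,\qquad
\dot r_O\le\delta(-2\beta+\|\epsilon\|)\mathbf1,
\end{equation}
and $\|Z_\eta(r)_S-z^*\|\le1/2$. Variation of constants and integration yield
\[
\|r_S(t)-z^*\|\le R_1+\tfrac12+\delta\Gamma(\gamma^{-1}+\eta),\qquad
r_O(t)\le\big(R_1+\delta\Gamma/\gamma-\delta(2\beta-\delta\Gamma)t\big)\mathbf1 .
\]
For small $\delta$, these bounds keep $r$ in $W_{R_1+1}$ for all time, and $r_O(t)\le(R_1+1-\beta\delta t)\mathbf1$. The filter states are bounded, so $y=e^{z_O}$ decays exponentially. If $x^*$ is pure, the proof is complete.

Otherwise, $(r_S,\xi_S)$ is bounded and solves the closed loop of the restricted game, up to an exponentially decaying perturbation. By continuous dependence, its $\omega$-limit set consists of bounded solutions of the restricted loop that are defined for all $t\in\R$ and satisfy $\|r-z^*\|\le R_1+1$. Consider one of them, and put $\bar r=\sup_t\|r(t)-z^*\|$ and $\bar E=\sup_tE(t)$.

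Lemma~\ref{lem:regular} gives $\|Z_\eta(r)-z^*\|\le\bar r/2$. Variation of constants from $-\infty$ in \eqref{eq:slow} then gives $\bar r\le\bar r/2+\eta\bar E$. Hence
\[
\bar r\le2\eta\bar E,\qquad
\|p\|\le\frac{\|Z_\eta(r)-r\|}\eta+\bar E\le4\bar E .
\]
Letting the initial time tend to $-\infty$ in Lemma~\ref{lem:ladder}, we obtain $\bar E\le\Gamma'\delta\sup_t\|p\|\le4\Gamma'\delta\bar E$. For $\delta<1/(4\Gamma')$, this forces $\bar E=\bar r=0$. Therefore $(r_S,\xi_S)\to(z^*,0)$.

Finally, the linearization of the restricted loop at this point has two time scales. Its fast matrix is Hurwitz by Lemma~\ref{lem:ladder}. Its reduced slow matrix is $(\nabla Z_\eta(z^*)-I)/\eta$, which is Hurwitz because $\|\nabla Z_\eta(z^*)\|\le1/2$. The linearization is therefore Hurwitz for small $\delta$ \cite[Theorem~11.4]{khalil}. Since the perturbation decays exponentially, so does $x(t)-x^*$.
\end{proof}

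\section{Uniqueness as a Necessary and Sufficient Condition in Matrix Games}\label{sec:matrix}

We now identify the games $\cG_b(x)=Fx+b$ to which the preceding section applies. This family contains all bimatrix and polymatrix games. For each support, define
\[
\mu_S=\det(-N_S^\top FN_S),
\]
with $\mu_S=1$ when $d_S=0$.

\begin{lemma}\label{lem:det}
For every $x\in X$ and $\lambda\in\R$,
\begin{equation}\label{eq:det}
\det(I-\lambda J(x))=\sum_S\lambda^{d_S}\mu_S\prod_{k=1}^q|S_k|\prod_{i\in S}x_i,
\end{equation}
where the sum is over supports. The terms with $d_S=0$ add up to $1$.
\end{lemma}

\begin{proof}
Let $D=\operatorname{diag}(x)$, and let the columns of $Y\in\R^{n\times q}$ be the indicator vectors of the populations. Then $Y^\top DY=I_q$ and $Q=D-DYY^\top D$. We have
\[
\det(I-\lambda J)=\det(I-\lambda QF)=
\det\begin{bmatrix}I-\lambda DF&DY\\-Y^\top&0\end{bmatrix}.
\]
To check the second equality, add $Y^\top$ times the first block row to the second and take a Schur complement. Expanding in the entries of the identity gives
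\[
\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\in S}x_i\ 
\det\begin{bmatrix}-\lambda F_{SS}&Y_S\\-Y_S^\top&0\end{bmatrix},
\]
where $Y_S$ consists of the rows in $S$. A term vanishes if $S$ misses a population. Otherwise, splitting $\R^S$ into $\ker Y_S^\top$ and its orthogonal complement shows that its determinant is $\det(Y_S^\top Y_S)\lambda^{d_S}\mu_S$. Since $\det(Y_S^\top Y_S)=\prod_k|S_k|$, this proves \eqref{eq:det}. The terms with $d_S=0$ sum to $\prod_k\mathbf1^\top x^k=1$.
\end{proof}

\begin{theorem}\label{thm:matrix}
For every $F\in\R^{n\times n}$, the following are equivalent.
\begin{enumerate}
\item[(a)] For almost every $b$, the game $\cG_b$ has exactly one NE.
\item[(b)] $\mu_S\ge0$ for every support $S$.
\item[(c)] $\eta^*=\infty$.
\item[(d)] For almost every $b$, each NE of $\cG_b$ is locally asymptotically stable, in the game restricted to its support, under some filter satisfying Assumption~\ref{ass:g}.
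\item[(e)] For almost every $b$, the game $\cG_b$ has a unique NE, and the semiglobal conclusion of Theorem~\ref{thm:finite} holds for it.
\end{enumerate}
Moreover, consider the filter \eqref{eq:weights} with $L(\lambda)=n(1+n\lambda)^n$, which depends only on $n$. If $F$ satisfies these conditions and $|F_{ij}|\le1$ for all $i,j$, then, for every $b$ and every interior initial strategy, the strategy generated by \eqref{eq:volterra} converges to an NE of $\cG_b$.
\end{theorem}

\begin{proof}
Under (b), Lemma~\ref{lem:det} gives $\det(I-\lambda J(x))\ge1$ for all $\lambda\ge0$ and $x\in X$. This proves (c).

Next, for almost every $b$, all equilibria of $\cG_b$ are regular. Indeed, an NE with support $S$ satisfies $N_S^\top(Fx+b)=0$. If $\mu_S=0$, this confines $b$ to a proper affine subspace. If $\mu_S\ne0$, it determines $x$ from $(b_i)_{i\in S}$, and a tie with a strategy $i\notin S$ then determines $b_i$. Under (c), there is at most one regular NE, so for almost every $b$ the NE is unique and regular. Theorem~\ref{thm:finite}, applied to the game and to its restriction, gives (e) and (d). Clearly (e) implies (a).

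Suppose now that $\mu_S<0$ for some $S$. We show that both (a) and (d) fail. Choose $\hat x$ with support $S$, and choose $b$ so that $F\hat x+b$ equals $0$ on $S$ and $-1$ elsewhere. Then $\hat x$ is a regular NE. Every nearby $b$ also has a regular NE $x^*$ with support $S$.

The equilibria are the fixed points of $T(x)=\Pi_X(x+Fx+b)$, where $\Pi_X$ is the Euclidean projection. Regard $T$ as a bounded map on the affine hull of $X$, so that $x\mapsto x-T(x)$ has Brouwer degree $1$ on a large ball. Near $x^*$, the map $T$ is affine with linear part $N_SN_S^\top(I+F)$. Thus $I-\nabla T$ has determinant $\mu_S$ on the tangent space of $X$, and $x^*$ has index $-1$. Another NE must exist, so (a) fails.

At $x^*$, the polynomial \eqref{eq:det} has constant term $1$ and a negative leading coefficient. It therefore has a root $\lambda>0$, and the polynomial is the same for the restricted game. As in \cite[Theorem~2]{ags2}, the function $1/s+g(s)$ takes the value $\lambda$ at some $s>0$. By \eqref{eq:char}, the restricted loop is unstable, so (d) fails.

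For the last assertion, $|F_{ij}|\le1$ gives $\|J\|\le n$. Comparing singular values,
\[
\|(I-\lambda J)^{-1}\|\le\frac{\|I-\lambda J\|^{d-1}}{\det(I-\lambda J)}\le(1+n\lambda)^n .
\]
Hence $\ell\le L$, and Theorem~\ref{thm:infinite} applies.
\end{proof}

Every contractive matrix game satisfies (b), because $-N_S^\top FN_S$ then has a positive semidefinite symmetric part. The following examples show that the class is much larger.

\begin{example}[Bimatrix games]
Let the players have payoff matrices $U_1,U_2\in\R^{n_1\times n_2}$, with $n_1,n_2\ge2$. Let $\widetilde U_1,\widetilde U_2$ be their compressions to the tangent spaces of $S_1$ and $S_2$. Then $\mu_S=0$ if $|S_1|\ne|S_2|$, and otherwise
\[
\mu_S=\det(\widetilde U_1)\det(-\widetilde U_2).
\]
These products are positive in a generic zero-sum game and remain positive under small perturbations of both matrices. Thus (b) holds on an open set of general-sum games. The contractive bimatrix games, by contrast, lie in a proper linear subspace.
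\end{example}

\begin{example}[Hypercycle]
Let $q=1$ and $(Fx)_i=x_{i-1}$, with indices modulo $n$. For $n\ge5$, RD has a stable periodic orbit \cite{hms}. For the full support, $\mu_S=\prod_{k=1}^{n-1}(-e^{2\pi\mathrm ik/n})=1$. For any other support, $F_{SS}$ is nonnegative and nilpotent, so, for $t>0$,
\[
\det(tI-N_S^\top FN_S)=\frac{t^{|S|}}{|S|}\,\mathbf1^\top(tI-F_{SS})^{-1}\mathbf1>0 .
\]
Letting $t\to0$ proves (b) for every $n$.
\end{example}

\begin{example}[Jordan's game]\label{ex:jordan}
Take three populations with two strategies each, and let $(Fx)^k=-x^{k-1}-\theta x^k$, with indices modulo $3$ and $0\le\theta<1/2$. The case $\theta=0$ is Jordan's game \cite{jordan}, which underlies the impossibility theorem for first-order uncoupled dynamics in \cite{hart}. The numbers $\mu_S$ are $1$, $\theta$, $\theta^2$, and $1+\theta^3$, so (b) holds.

At states with $x^1=x^2=x^3$, the matrix $J(x)$ has the eigenvalues
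\begin{equation}\label{eq:ray}
\lambda=\rho\,(e^{\pm\mathrm i\pi/3}-\theta),\qquad\rho=2x^1_1x^1_2\in(0,1/2].
\end{equation}
Each such state is an NE for some $b$. For a fixed $g$ satisfying Assumption~\ref{ass:g}, the characteristic equation $s=\lambda(1+sg(s))$ has a root $\lambda+O(\rho^2)$, which is unstable for small $\rho$. Thus the filter in Theorem~\ref{thm:finite} must depend on $b$, while \eqref{eq:weights} works for all $b$.
\end{example}

The guarantee for the game-independent filter is slow. From $\eta_m\ge mc_m$, \eqref{eq:gap}, and \eqref{eq:track}, it gives $\operatorname{Gap}(x(t))=O((\log t)^{-1/(2n+4)})$. When the inequalities in (b) are strict, finite ladders tuned to the game have much better guarantees.

\begin{proposition}\label{prop:cost}
If $\mu_S>0$ for every $S$, there is a constant $\kappa$, depending on $F$, such that for every $\eta>0$ the ladder of Corollary~\ref{cor:scalar} has order at most $1+9\kappa\log(1+\eta)$ and decay rate at least $\frac18(1+\eta)^{-13\kappa}$.

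This order is optimal up to a constant in Example~\ref{ex:jordan} with $0<\theta<1/2$. There, every scalar filter satisfying Theorem~\ref{thm:equiv}(i) with $G(0)=\eta$ has order at least $c\log\eta-c'$, where $c>0$ and $c'$ depend only on $\theta$.
\end{proposition}

\begin{proof}
Fix $H\in\R^{d\times d}$ and replace $F$ by $(I+\varepsilon NHN^\top)F$. This replaces $J$ by $(I+\varepsilon H)J$. At $\varepsilon=0$, the logarithmic derivative of the left side of \eqref{eq:det} is
\[
-\lambda\operatorname{tr}\big(HJ(I-\lambda J)^{-1}\big).
\]
That of the right side is a convex combination of the numbers $\partial_\varepsilon\mu_S/\mu_S$, which do not depend on $x$ or $\lambda\ge0$. Letting $H$ range over a basis shows that $\lambda\ell(\lambda)$ is bounded. Hence $\ell(\lambda)\le\kappa/(1+\lambda)$ for some $\kappa$. Corollary~\ref{cor:scalar} and $9\log4<13$ give the first claim.

For the second, write $G=u/v$, where $v$ is monic of degree $m$ and $\deg u<m$. By the proof of Theorem~\ref{thm:equiv}, $v$ is Hurwitz, so its coefficients $v_k$ are positive. Put $\gamma_k=u_k/v_k$, so that $\gamma_0=\eta$ and $\gamma_m=0$. By \eqref{eq:char} and \eqref{eq:ray}, there are $t_0>0$ and $\phi$ with $\cos\phi>0$ such that $f=te^{\mathrm i\phi}v-u$ is Hurwitz for every $t\ge t_0$.

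By the Gauss--Lucas theorem, $f^{(k)}$ is Hurwitz for $k<m$. The ratio $f^{(k+1)}(0)/f^{(k)}(0)$ is the sum of the negative reciprocals of its roots, so it has positive real part. Equivalently,
\[
t^2-t(\gamma_k+\gamma_{k+1})\cos\phi+\gamma_k\gamma_{k+1}>0 .
\]
Whenever $\gamma_k\ge2t_0/\cos\phi$, we may take $t=\frac12\gamma_k\cos\phi$ and obtain $\gamma_{k+1}>\frac14\gamma_k\cos^2\phi$. Since $\gamma_m=0$, it follows that $\eta(\frac14\cos^2\phi)^m<2t_0/\cos\phi$.
\end{proof}

\begin{remark}
Fix a game with all $\mu_S>0$ and a prior. By \eqref{eq:gap}, \eqref{eq:iss}, and Proposition~\ref{prop:cost}, a ladder started at rest reaches and maintains Nash gap at most $\varepsilon$ with $O(\log(1/\varepsilon))$ states per strategy, in time polynomial in $1/\varepsilon$. The exponent depends on $F$. In these games, higher accuracy costs memory and time but does not cost stability.
\end{remark}

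\section{Conclusion}

The positive real eigenvalue identified in \cite{ags2} determines the exact limit of scalar payoff filters when stability is required uniformly over priors. Below the uniqueness threshold, a strictly passive filter stabilizes the logit equilibrium globally. At or above it, no strictly proper rational scalar filter achieves even uniform local exponential stability. An infinite threshold allows global convergence to the Nash set with an infinite-order filter, and semiglobal convergence to a regular equilibrium with finite-order higher-order RD. For matrix games, this occurs exactly when the equilibrium is unique under almost every payoff shift.

The characterization concerns a game together with its shifts. It does not decide global learnability of a single game whose equilibrium is unique but whose shifts have several, such as rock--paper--scissors with losses larger than gains. That question and the best rate for a game-independent filter remain open.

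\end{document}
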